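# Smoothed Upper and Lower Bounds on Swap and Dynasearch Descent for the Single Machine Total Weighted Tardiness Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard neighborhoods for $1||\sum w_jT_j$ can be searched quickly. We ask how many searches a descent needs when all processing times, weights and due dates are independent random variables with densities at most $\phi$. If every move stays within $K$ consecutive positions, the longest descent has expected length at most $\phi^3n^{O(K)}$. For swaps, this exponent is optimal up to a constant factor when $K$ lies between a large constant and $n^{1/2-\Omega(1)}$. Under sufficiently small inverse polynomial noise, there are instances which with high probability have a starting schedule from which every pivot rule needs $n^{\Omega(K)}$ iterations. For unrestricted swap and dynasearch descent, the same construction gives $2^{\Omega(\sqrt n)}$ iterations.

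**Key words:** neighborhood search, single machine scheduling, smoothed analysis

## 1 Introduction

In the problem $1||\sum w_jT_j$, jobs $1,\dots,n$ are to be sequenced on one machine. Job $j$ has processing time $p_j$, weight $w_j$ and due date $d_j$. If it finishes at time $C_j$, its tardiness is $T_j=\max\{C_j-d_j,0\}$. The objective is to minimize $\sum w_jT_j$.

The problem is strongly NP-hard [7, 8], and its leading heuristics are built on neighborhood search. Congram et al. [1] use dynasearch, which performs several independent swaps at once, and Grosso et al. [5] add insertions. Ergun and Orlin [3] search the insertion, swap and twist neighborhoods, and their combined dynasearch version, in $O(n^2)$ time. They search the swaps confined to $K$ consecutive positions in $O(nK)$ time. These bounds concern one iteration and say nothing about the number of iterations.

Smoothed analysis [14] is the usual way to explain why descents are short. It gives a polynomial bound for 2-opt [2] and a quasi-polynomial bound for single flips in Max-Cut [4]. It has also been applied to makespan scheduling [12]. In the other direction, Michel and Scott [10] show that 3-flip search for Max-Cut can take $2^{\Omega(\sqrt n)}$ steps on perturbed instances under an unfavorable pivot rule. We know of no earlier smoothed analysis of local search for weighted tardiness.

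In this paper, we show that the range of the moves governs the smoothed number of iterations. Moves within $K$ consecutive positions admit an upper bound of $\phi^3n^{O(K)}$, which is polynomial for fixed $K$ (Theorem 1). For swaps, with $K$ at least a constant and at most a small multiple of $\sqrt n$, we prove a lower bound of $(\sqrt n/K)^{\Omega(K)}$ (Theorem 2). It holds for every pivot rule, even when all insertions, swaps and twists are available. Hence the descents of [1], [3] and [5] that use unrestricted swaps have no polynomial or quasi-polynomial smoothed bound. The lower bound uses noise of size at most $n^{-46}$ and a starting schedule chosen after the noise is drawn.

## 2 Neighborhoods

Let $c(\pi)$ be the cost of schedule $\pi$, and let $x^+=\max(x,0)$. A *move* rearranges a *block* of consecutive jobs. An *insertion* takes the job at one end of the block to the other end, a *swap* exchanges the two end jobs, and a *twist* reverses the block. A move has *range $K$* if its block has at most $K$ jobs.

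The *gain* of a move is the decrease in cost, and the move is *improving* if its gain is positive. A *descent* is a sequence of improving moves. A *pivot rule* selects among the improving moves of a neighborhood.

An instance is *$\phi$-smooth* if its $3n$ numbers are independent random variables with densities at most $\phi$, where $p_j,w_j\in[0,1]$ and $d_j\ge0$. As in [2] and [4], we count iterations from the worst starting schedule.

### 2.1 Neighborhoods of Restricted Range

In this subsection, we allow all moves of range $K$, where $2\le K\le n$. We regard every block as having exactly $K$ jobs.

The gain of a move depends on the time at which its block starts. This time can take exponentially many values, so we eliminate it by combining two moves. Linked pairs of moves were used for 2-opt by Englert et al. [2].

The *type* of a move records the order of the jobs in its block, and which of them are tardy, both before and after the move. There are at most $Q=(4Kn)^K$ types. Let $\chi_j$ be $1$ if the move turns job $j$ from tardy to on time, $-1$ if it does the reverse, and $0$ otherwise. If the block starts at time $t$, the gain is
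$$ts+g,\qquad s=\sum_i\chi_iw_i,\qquad g=\sum_iw_i(\ell_i-\chi_id_i).\tag{1}$$
Here each $\ell_i$ is an integer combination of processing times determined by the type.

Suppose that the block contains job $j$, and consider the next move whose block contains $j$. The moves in between do not change $C_j$. Thus the second block starts at $t$ plus an integer combination of processing times, determined by $j$ and the two types. So the second gain can be written as $ts'+g'$, with the same $t$, where $s'$ and $g'$ have the form (1) for the vector $\chi'$ of the second move.

Let $\mathcal P$ consist of the following polynomials in the data, omitting any that are identically zero:

- (a) $g$, for each type with $\chi=0$;
- (b) $g+g'$, for each job $j$ and each pair of types containing $j$ with $\chi'=-\chi$;
- (c) $s'g-sg'$, for each job $j$ and each pair of types containing $j$ such that $\chi_j\ne0$ and $\chi,\chi'$ are linearly independent.

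Then $|\mathcal P|\le 2nQ^2$. Let $m$ be the minimum of $1$ and all the values $|\Psi|$ for $\Psi\in\mathcal P$.

**Lemma 1** *Among any $n+1$ consecutive moves of a descent of range $K$, some move has gain at least $m/(2K)$.*

**Proof.** Suppose that all the gains are smaller. If a move had $\chi=0$, its gain would be a positive value of a polynomial (a), and hence at least $m$. So every move changes the status of some job, and some job $j$ changes status twice.

Take the first move with $\chi_j\neq 0$ and the next move whose block contains $j$. The status of $j$ cannot change in the same direction in both, so $\chi'\ne\chi$. Also $\chi'\ne0$.

If $\chi'=-\chi$, the two gains add up to $g+g'$, so $0<g+g'<m$. Otherwise $\chi$ and $\chi'$ are linearly independent. Since $|s|,|s'|\le K$,
$$|s'g-sg'|=|s'(ts+g)-s(ts'+g')|<m.$$
The coefficient of $d_j$ in this polynomial is $-w_j(\chi_js'-\chi_j's)$, which is not identically zero. Both cases contradict the definition of $m$. ■

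**Theorem 1** *In a $\phi$-smooth instance, the longest descent using moves of range $K$ has expected length $O(\phi^3n^{11}(4Kn)^{2K})$.*

**Proof.** Let $N$ be this length. Every cost lies in $[0,n^2]$, so Lemma 1 gives $N\le5n^4/m$. Put $\alpha=1-n^{-2}$. Since $N\le n!$ and $(n!)^{1/n^2}<2$,
$$N\le2N^\alpha\le10n^4\Big(1+\sum_{\Psi\in\mathcal P}|\Psi|^{-\alpha}\Big).$$

If $x$ has density at most $\phi$ and $a\neq0$, then
$$E|ax+b|^{-\alpha}\le|a|^{-\alpha}\Big(1+\frac{2\phi}{1-\alpha}\Big)\le3\phi n^2|a|^{-\alpha}.$$
We apply this inequality to one variable at a time.

A polynomial (a) or (b) has the form $\sum w_i\ell_i$ with some $\ell_i\ne0$. Integrate over $w_i$, and then over a processing time with a nonzero integer coefficient in $\ell_i$.

For a polynomial (c), the form $\chi_js'-\chi'_js$ is a nonzero integer combination of weights other than $w_j$. Integrate over $d_j$, then over $w_j$, and then over a weight that occurs in this form.

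In every case $E|\Psi|^{-\alpha}\le(3\phi n^2)^3$. Summing over $\mathcal P$ gives the bound. ■

### 2.2 The Swap Neighborhood

In this subsection, we construct instances on which every swap descent from a suitable schedule is long. A set of special swaps simulates a counter. Noise disturbs their gains, and we correct the gains by choosing which of many spare jobs appear early in the starting schedule. No improving move can undo this choice. The idea of controlling gains through random subset sums is due to Michel and Scott [10].

#### The counter

As in [6], [10] and [11], each level of the counter forces repeated runs of the next.

For $1\le i\le k+1$, *link $i$* is a pair $(x_i,y_i)$ of binary variables. For $1\le i\le k$, *level $i$* consists of link $i$, link $i+1$ and six *clock bits* of its own. Let $z$ be the vector of all $8k+2$ variables.

Starting from zero, flip the link variables of level $i$ in the order
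$$x_i,\ y_i,\ \underbrace{x_{i+1},y_{i+1},\dots,x_{i+1},y_{i+1}}_{8\text{ flips}},\ x_i,\ y_i .$$
After each of these twelve flips, flip one clock bit, going through the six bits twice in the same order. This traces a cycle of 24 states. We call these states *admissible* for level $i$, except that we exclude the last state for level 1. A vector $z$ is admissible if it is admissible for every level. In an admissible vector, link $i+1$ can be nonzero only when $x_i=y_i=1$.

Two states of the cycle differ in one variable only if they are consecutive. Indeed, this holds for the twelve clock values, and consecutive clock values share exactly one setting of the links.

A flip is *forward* if it follows the direction of the cycle. A link flip is forward exactly when it follows $00\to10\to11\to01\to00$. So the two levels containing a link agree on its direction.

Put $A_{k+1}=0$, $A_i=2A_{i+1}+5$ for $2\le i\le k$, and $A_1=-1$. Define $f_i$ on the admissible states of level $i$ by $f_i(0)=0$ and the following changes under forward flips:

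- $-1$ for a clock bit;
- $A_i$ for a variable of link $i$;
- $-A_{i+1}-1$ for a variable of link $i+1$.

For $i\ge2$ the changes add up to zero around the cycle, so $f_i$ is well defined. Its absolute value is at most $60\cdot2^k$. On all other states set $f_i=60k2^k$. Let $F=\sum_i f_i$.

**Lemma 2** *Starting from $z=0$, the flips that decrease $F$ are exactly the forward flips between admissible vectors. These decrease $F$ by 1, and all other flips increase it by at least 1. At least $2^k$ decreasing flips are made before none is available.*

**Proof.** Every forward flip changes $F$ by $-1$. Inadmissible vectors have $F>0=F(0)$. This proves the first two statements.

Suppose that level 1 has not reached the end of its path. Let $i$ be the first level whose next step is not on link $i+1$. If there is no such level, the next step of level $k$ is available, since link $k+1$ lies in no other level. If the next step of level $i$ is on a clock bit or on link 1, it is available for the same reason. Otherwise it is on link $i$. It is then also the next step of level $i-1$, so it is again available.

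Hence level 1 finishes, and link 2 makes two full turns of four flips each. If link $i$ has made $t$ turns, then link $i+1$ has made at least $2t$. So link $k+1$ makes at least $2^k$ turns. ■

#### Random sums

The next lemma is a variant of a theorem of Lueker [9]. Its proof follows his method of tracking the measure of the reachable targets.

**Lemma 3** *Let $M\ge64$, $q\ge2$ and $B\ge64q$ be integers, and let $\varepsilon=(M/32)^{1-q}$. Take $BM$ independent random variables, each with density at least $1/16$ on $[-2,2]$. For any fixed $t\in[-1,1]$, with probability at least $1-e^{-B/256}$ some $q$ of them have a sum within $\varepsilon$ of $t$.*

**Proof.** Reveal the variables in batches of $M$. We maintain a set $U\subseteq[-1,1]$, initially $[-\varepsilon,\varepsilon]$. After $h$ successful batches, each point of $U$ is within $\varepsilon$ of a sum of $h$ distinct revealed variables.

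Suppose that $h<q-1$. Let $U'$ be the part of $[-1,1]$ covered by the sets $U+X$, for $X$ in the next batch. Its measure is at most $b=\min(2,M|U|)$. Each point of $[-1,1]$ lies in $U'$ with probability at least $1-e^{-b/16}\ge b/32$. Thus $E|U'|\ge b/16$, and $|U'|\ge b/32$ with probability at least $1/32$. In that event, call the batch successful and replace $U$ by $U'$.

After $q-1$ successes we have $|U|\ge1/16$. From then on, call a batch successful if it contains an $X$ with $t-X\in U$. This has probability at least $1-e^{-M/256}>1/32$.

We need $q\le B/64$ successes in all, so the Chernoff bound gives the result. ■

#### The instance

Let $K_0$ be a sufficiently large absolute constant. Let $n$ be sufficiently large, and let $K_0\le K\le\sqrt n/K_0$. Put
$$q=\lfloor K/10^4\rfloor,\quad M=\lfloor\sqrt n/K\rfloor,\quad k=\lfloor (q\log_2M)/16\rfloor,\quad B=64q+\lceil512\ln n\rceil .$$
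The function $K\log(\sqrt n/K)$ is increasing on this range of $K$. So a large $K_0$ ensures $M\ge2^{10}$ and $M^{q/8}\ge n^{20}$. With $\varepsilon$ as in Lemma 3, it follows that
$$\varepsilon\le M^{-q/4}\le4^{-k}n^{-20}.\tag{2}$$

We rescale the data to $[0,1]$ at the end. For now, put
$$\Delta=10^4,\quad Z=n^5,\quad L=n^{15},\quad H=n^{25},\quad\lambda=2\Delta qn^3,\quad u=\frac{\lambda+n^{3/2}}{2L}.$$
Note that $1/L\le u\le n^{-11}$.

Our schedules are sequences of *cells*. A cell consists of a *bin* of $q$ pairs of *filler* jobs, then one *element*, and then two *guard* jobs. Separating jobs with $w=p$ by urgent jobs is familiar from the hardness proofs in [7] and [8].

The cells are grouped into stages $1,\dots,k$. The elements of stage $i$ are, in order:

1. *left slots* for $x_{i+1}$, $y_{i+1}$ and the clock bits of level $i$;
2. *sensor* jobs numbered $1,\dots,1023$;
3. *right slots* for the clock bits of level $i$, and then for $x_i$ and $y_i$.

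In addition, stage 1 begins with left slots for $x_1,y_1$, and stage $k$ ends with right slots for $x_{k+1},y_{k+1}$. The first bin of each stage $i\ge2$ holds one extra pair of fillers, called *ballast*.

Each cell has its own pool of $BM$ filler pairs, from which we will choose its $q$ pairs. The number of jobs so far is
$$O(kBM)=O\big(n(\log M)/M+\sqrt n\log^2n\big).$$
This is at most $n$ when $K_0$ and $n$ are large. We add spare fillers to reach exactly $n$ jobs. All unused fillers go into a final bin after the last cell. Every bin is ordered by decreasing $w/p$.

Number the variables $j=1,\dots,8k+2$. Let $l_j<r_j$ be the cells containing the slots of $j$, and let $\nu_j\in\{1,2\}$ be the number of levels containing $j$. Then $r_j-l_j\le2076$, with equality when $\nu_j=2$.

Variable $j$ has two *switch* jobs $a_j$ and $b_j$, which we call partners. In the schedule $\pi(z)$, job $a_j$ is in the left slot if $z_j=1$ and in the right slot if $z_j=0$. Job $b_j$ is in the other slot. Flipping $z_j$ is therefore a swap. Its block has at most $2076(2q+3)+3\le K$ jobs.

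Bars will denote nominal values, that is, values before noise is added. Let $\bar\delta_j$ be $1,2$ on odd links, $4,8$ on even links, and $16,32,\dots,512$ on the clock bits of each level. The states of a level then give each of the values $0,\dots,1023$ of $\sum\bar\delta_jz_j$ exactly once. Put $\bar\omega_j=\nu_ju\bar\delta_j$. The nominal data are as follows.

| Job | Processing time | Weight | Due date |
|---|---|---|---|
| filler pair $t$, for distinct $1\le t\le n$ | $\Delta(n^3\pm t)$ | equal to $p$ | $1$ |
| ballast of stage $i$ | $1038\lambda\pm\Delta i$ | equal to $p$ | $1$ |
| $b_j$ | $2\Delta j$ | $\Delta j$ | $D_j$ |
| $a_j$ | $2\Delta j+\bar\delta_j$ | $\Delta j+\bar\omega_j$ | $D_j$ |
| sensor $s$ | $1/Z$ | $u$ | $\bar C+s-\frac12$ |
| guard | $L$ | $H$ | $\bar C+\Delta/4$ |

Here $\bar C$ is the job's nominal completion time in $\pi(0)$. Any $q$ pairs from a pool have nominal length and weight $\lambda$, so $\bar C$ does not depend on the choice of bins.

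It remains to define $D_j$. Write $j\prec h$ if $l_h<r_j<r_h$. Two variables are comparable under $\prec$ exactly when they share a level. If $j\prec h$, they share $\nu_j$ levels, with one exception: when $j$ is in link $i\ge2$ and $h$ is in link $i+1$, they share one level and $\nu_j=2$. Hence
$$\frac u2\sum_i\Big(\sum_{j\in\text{level }i}\bar\delta_jz_j\Big)^2-\sum_{j\prec h}\bar\omega_j\bar\delta_hz_jz_h=\Pi(z)+\sum_j\rho_jz_j.\tag{3}$$
Here $\Pi(z)$ is the sum of $u\bar\delta_j\bar\delta_h(1-z_j)z_h$ over the exceptional pairs, and the $\rho_j$ are constants of size $O(u)$. The function $\Pi$ is nonnegative and vanishes on admissible vectors.

Let $R_j$ be the completion time of $a_j$ in $\pi(0)$. Let $\Lambda_j$ be the total weight of the fillers and jobs $a_h$ that lie strictly between $b_j$ and $a_j$ in $\pi(0)$. Define $D_j$ by
$$\bar\delta_j\bar\Lambda_j-\bar\omega_j(\bar R_j-D_j)=-\rho_j.\tag{4}$$
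The ballast makes $\bar\Lambda_j=\nu_j(r_j-l_j)\lambda+O(n)$. Therefore
$$\bar R_j-D_j=2L(r_j-l_j)-\Theta(n^{3/2}/u).\tag{5}$$

Now let $0<\eta\le n^{-20}$ and $\xi=(2n^2L+1)\eta$. Add independent uniform noise to every number. The noise lies in $[-\xi,\xi]$ for the processing times in the pools of sensor cells, and for the weights in the pools of right slot cells. It lies in $[-\eta,\eta]$ for all other numbers. The two widths are reduced to one in the proof of Theorem 2.

For every outcome, the jobs other than guards have total length and total weight at most $Z$.

Call a choice of bins *accurate* if every element and guard of $\pi(0)$ finishes within 1 of its nominal time. For an accurate choice, the following hold in every $\pi(z)$:

- All fillers are tardy.
- All guards are on time, since the switch jobs shift them by less than 1024.
- By (5), a switch job in its left slot is on time, with slack $O(Ln^{-3/2})$.
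- A switch job is tardy at any position before the guards of its right cell.

Let $\delta_j=p(a_j)-p(b_j)$ and $\omega_j=w(a_j)-w(b_j)$. The right slot of $j$ finishes at $R_j+\sum_{h:j\prec h}\delta_hz_h$. Summing the costs of all jobs, for an accurate choice we obtain
$$c(\pi(z))=c_0+\sum_iG_i(z)-\sum_{j\prec h}\omega_j\delta_hz_jz_h+\sum_j\beta_jz_j,\tag{6}$$
where $c_0$ does not depend on $z$ and
$$\beta_j=\delta_j\Lambda_j-w(a_j)\big(R_j-d(a_j)\big)+w(b_j)\big(R_j-d(b_j)\big),$$
$$G_i(z)=\sum_{s=1}^{1023}v_s\Big(\sum_{j\in\text{level }i}\delta_jz_j-\theta_s\Big)^+.$$
In $G_i$, the number $v_s$ is the weight of sensor $s$ of stage $i$, and $\theta_s$ is its due date minus its completion time in $\pi(0)$. With nominal data, $G_i(z)=\frac u2\big(\sum_{j\in\text{level }i}\bar\delta_jz_j\big)^2$ and $\beta_j=-\rho_j$.

#### Choosing the bins

Put $\tau=\eta/(60\cdot4^k)$, so that $\tau|f_i|\le\eta$.

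**Lemma 4** *With probability at least $1-1/n$, there is an accurate choice of bins for which*
$$|c(\pi(z))-c_0-\Pi(z)-\tau F(z)|<\tau/2\quad\text{for all }z.$$

**Proof.** Reveal the data of all jobs outside the pools. Define the target
$$G_i^*(z)=\frac u2\Big(\sum_{j\in\text{level }i}\bar\delta_jz_j\Big)^2+\sum_{\substack{j\prec h\\ r_j\text{ in stage }i}}(\omega_j\delta_h-\bar\omega_j\bar\delta_h)z_jz_h+\tau f_i(z).$$
It depends only on level $i$, vanishes at zero, and differs from its first term by $O(\eta)$.

We reveal the pools and fill the bins from left to right, so as to achieve
$$|G_i(z)-G_i^*(z)|\le\xi\varepsilon\quad\text{and}\quad|\beta_j+\rho_j|\le300\,\xi\varepsilon\tag{7}$$
for all $i$, $j$ and $z$.

Let $E_m$ be the deviation from nominal of the completion time of the element of cell $m$ in $\pi(0)$. Let $W_m$ be the deviation of the total filler weight in cells $1,\dots,m$. We maintain $E_m=O(\eta L)$ and $W_m=O(m\eta L)$, with absolute constants. The noise terms of width $\eta$ contribute only $O(n\eta)$ in total to either quantity.

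*A left slot.* Choose any $q$ pairs.

*Sensor $s$ of stage $i$.* Let $z^s$ be the state of level $i$ with $\sum\bar\delta_jz_j^s=s$. Let $S_s=\sum\delta_jz_j^s$, so that $S_s=s+O(\eta)$. Assume that $\theta_t=t-\frac12+O(\eta L)$ for the earlier sensors of this stage, and define $\theta^*$ by
$$\sum_{t<s}v_t(S_s-\theta_t)+v_s(S_s-\theta^*)=G_i^*(z^s).$$
Since $v_t=u+O(\eta)$ and $u\ge1/L$, we get $\theta^*=s-\frac12+O(\eta L)$. The implied constant is absolute, because this induction has 1023 steps and starts afresh in each stage.

To obtain $\theta_s=\theta^*$, the noise in the length of the bin must equal a known number of size $O(\eta L)$. This number is less than $\xi/2$ in absolute value. In units of $\xi/2$, the noise in the length of one pair is a sum of two uniform variables on $[-2,2]$, with density $(4-|x|)^+/16$. So Lemma 3 supplies $q$ pairs for which $|\theta_s-\theta^*|\le\xi\varepsilon/2\le\eta$. This also gives $E_m=O(\eta L)$.

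In state $z^s$, exactly the sensors $1,\dots,s$ of the stage are tardy. Hence the first part of (7) holds at $z^s$. It holds trivially at $z^0$.

*The right slot of $j$.* Comparing $\beta_j$ with (4) gives, for any choice of this bin,
$$\beta_j+\rho_j=\delta_j(W_{r_j}-W_{l_j})+O(\eta L).\tag{8}$$
If the bin had no noise, this would be a known number of size $O(n\eta L)$, and so less than $\delta_j\xi/2$ in absolute value.

Each chosen pair adds $\delta_j$ times its weight noise, minus $\omega_j$ times its length noise. In units of $\delta_j\xi/2$, this is a sum of two uniform variables on $[-2,2]$ and an independent term of absolute value at most 1. Its density is at least $1/16$ on $[-2,2]$. So Lemma 3 gives the second part of (7). Then (8) gives $W_{r_j}=W_{l_j}+O(\eta L)$, which maintains the bound on $W_m$.

Later bins do not affect the numbers $\theta_s$ and $\beta_j$ already fixed. Each cell fails with probability at most $e^{-B/256}\le n^{-2}$. If none fails, the choice is accurate because $\eta L\le n^{-5}$.

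Finally, substitute (7) into (6) and use (3). The total error is $O(n\xi\varepsilon)=O(n^{18}\eta\varepsilon)$, which is less than $\tau/2$ by (2). ■

#### The remaining moves

**Lemma 5** *Suppose that the choice of bins is accurate and the fillers have distinct ratios $w/p$. Then every insertion, swap or twist that changes $\pi(z)$ strictly increases the cost, unless it swaps two partners.*

**Proof.** Call fillers and switch jobs *ordinary*. We use five estimates.

(i) Of two ordinary jobs that are not partners, one is both longer and heavier than the other by at least $\Delta/2$.

(ii) A guard delayed by at least $\Delta/2$ costs more than $H$, and $H>c(\pi(z))$.

(iii) A sensor costs at most $2048u<1/Z$ in $\pi(z)$. Delaying a filler by the length of any element costs more than $1/Z$.

(iv) A job that passes a guard to the right is delayed by at least $L-Z-1$. Its cost rises by at least $L$ if it is ordinary, and by at least $uL/4>n$ if it is a sensor.

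(v) The jobs that do not pass a guard to the left save at most $Z^2$ in total.

First suppose that no job passes a guard. Then the move rearranges one bin together with its element, if it has one. For tardy jobs with distinct ratios, decreasing order of $w/p$ is the unique best order [13]. This settles the case in which the element stays last or is absent. It also settles the case of a right slot, whose job has ratio about $1/2$ while fillers have ratio about 1. Moving any other element earlier delays a filler, which by (iii) costs more than the element can save.

If the order of the guards changes, some guard is delayed by at least $L-Z-1$, and (ii) applies.

So suppose that the guards keep their order and some job passes a guard. If the block contains two or more guards, the move is an insertion or swap of jobs that are not guards. If the block contains exactly one guard, that guard is at an end of the block, because guards come in adjacent pairs. This leaves three cases.

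*All passing is in one direction, and an ordinary job passes.* If the direction is left, (ii) applies. If it is right, the cost rises by at least $L-Z^2$, by (iv) and (v).

*A sensor is inserted.* If it moves left, it delays the fillers of its own bin, and (iii) applies. If it moves right, its cost rises by more than $n$, while the other jobs save at most $(2/Z)Z=2$.

*Jobs $e$ and $e'$, with $e$ first, are swapped across guards.* There are four possibilities.

- If $e'$ is a sensor and $e$ is ordinary, then (iii), (iv) and (v) give a rise of at least $L-Z^2-1$.
- If both are sensors, then the cost of $e$ rises by more than $n$, and all other jobs together save at most 3.
- If $e'$ is ordinary, longer than $e$ and not its partner, then a guard is delayed by at least $\Delta/2$, and (ii) applies.
- If both are ordinary and not partners, and $e$ is longer, let $x=C_{e'}-C_e\ge L$. Job $e$ is delayed by $x$, job $e'$ is advanced by at most $x+Z$, and the others are advanced by at most $Z$. If $e$ has slack, it is a switch job, so its weight times its slack is $O(L/\sqrt n)$. The cost therefore rises by at least $(w_e-w_{e'})x-O(L/\sqrt n)-Z^2$, which is positive by (i).

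Only the swap of two partners remains. ■

**Theorem 2** *There are absolute constants $\kappa>0$, $K_0$ and $n_0$ with the following property. Let $n\ge n_0$, $K_0\le K\le\sqrt n/K_0$ and $0<\sigma\le n^{-46}$. Then there is an instance with $n$ jobs and data in $[\sigma,1-\sigma]$ such that, after independent uniform noise from $[-\sigma,\sigma]$ is added to every number, the following holds with probability at least $1-1/n$.*

*There is a schedule from which every descent by insertions, swaps and twists of any range needs at least $(\sqrt n/K)^{\kappa K}$ moves to reach a schedule with no improving swap of range $K$.*

**Proof.** Use the construction with $\eta=2H\sigma\le n^{-20}$. The ratios of the fillers are distinct almost surely. Choose the bins by Lemma 4 and start from $\pi(0)$.

By Lemma 5, every improving move flips one variable. Recall that $\Pi$ is nonnegative and vanishes on admissible vectors. So by Lemmas 2 and 4, forward flips improve the schedule and all other flips strictly worsen it. Every flip is a swap of range $K$. By Lemma 2, the number of moves is at least
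$$2^k\ge M^{q/16}/2\ge(\sqrt n/K)^{\kappa K}$$
for a suitable absolute constant $\kappa$.

It remains to use a single noise width. A uniform variable on $[-\xi,\xi]$ is the sum of a uniform variable on $[-\eta,\eta]$ and $2\eta$ times an independent uniform integer in $[-n^2L,n^2L]$. By averaging, these integers can be fixed so that the probability of success stays at least $1-1/n$. Absorb them into the nominal data.

Dividing all numbers by $2H$ preserves the improving moves and gives the required instance. ■

## 3 Extensions

In this section, we carry the two theorems over to dynasearch. We then combine them for the restricted swap neighborhood.

### 3.1 Dynasearch Neighborhoods

Moves are *independent* if their blocks are disjoint. Performing one of them does not change the gain of another. An iteration of dynasearch applies a nonempty set of independent improving moves. This includes the usual rule of moving to a best dynasearch neighbor, with moves of zero gain left out.

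**Corollary 1** *In a $\phi$-smooth instance, dynasearch with moves of range $K$ makes at most $\phi^3n^{O(K)}$ iterations in expectation.*

**Proof.** Applying the moves of each iteration one at a time gives a descent of range $K$, so Theorem 1 applies. ■

**Corollary 2** *There are $n^{46}$-smooth instances which, with probability at least $1-1/n$, have a starting schedule from which each of the following makes $2^{\Omega(\sqrt n)}$ iterations under every pivot rule: swap descent, descent by swaps together with insertions or twists or both, and the dynasearch version of each.*

**Proof.** Apply Theorem 2 with $K=\lfloor\sqrt n/K_0\rfloor$ and $\sigma=n^{-46}$. None of these methods stops while an improving swap exists, and an iteration contains fewer than $n$ moves. ■

### 3.2 Restricted Swap Neighborhood

Consider the neighborhood of all swaps of range $K$. By Theorem 1 and the search procedure of [3], for fixed $K$ a descent in this neighborhood reaches a local optimum in expected time polynomial in $n$ and $\phi$. The exponent must grow linearly with $K$.

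**Corollary 3** *Fix $\gamma>0$. Let $K_0\le K\le n^{1/2-\gamma}$ and $\phi=n^{46}$. For every pivot rule, the maximum over $\phi$-smooth instances of the expected number of iterations of restricted swap descent from the worst starting schedule is $n^{\Theta(K)}$.*

**Proof.** Theorem 1 gives the upper bound. Theorem 2 gives the lower bound $(1-1/n)\,n^{\gamma\kappa K}$. ■

Several questions remain open. We have no upper bound matching Corollary 2. Our lower bound needs swaps, so it does not cover descent by insertions or twists alone. It also does not cover noise of constant size, or a starting schedule chosen independently of the noise.
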